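# SELF-TRAINING FREQUENCY ESTIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning-based frequency estimation rests on a premise: a model trained on a small sample of a stream can recognize heavy hitters that the sample does not contain. Existing analyses assume that such a model is given. We determine, up to logarithmic factors, how much training data the premise requires. Suppose that some model in a class of size $2^d$ marks at most $B$ items, which carry all but a $\delta$ fraction of the stream. We give a one-pass algorithm that matches the error guarantee of this unknown model using $O(B)$ words and $O(d/\delta)$ unlabeled samples, for every frequency distribution and arrival order. The sample size is independent of $B$ and nearly optimal. The algorithm keeps training during the pass, using the items it stores as negative examples. In contrast, algorithms that train and then freeze, including all linear sketches, can need $\tilde\Omega(B/\delta)$ samples even when $d$ is logarithmic. That is essentially enough to memorize the heavy hitters.

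## 1. INTRODUCTION

An algorithm with predictions has two parts: one produces a predictor and the other uses it. For data streams, theory has concentrated on the second part. This paper analyzes both together for frequency estimation, where an algorithm reads a stream $S$ once, in small space, and then approximates the number of occurrences of any queried item.

Hsu et al. (2019) proposed training a classifier on a small part $S'$ of the stream and giving a private counter to each item that it calls heavy. They stress that the classifier should capture *properties* of heavy hitters. If $S'$ revealed their *identities*, a lookup table would suffice. Their theorems, however, start after training has succeeded: an accurate oracle is given, and the frequencies are Zipfian. This leaves open whether properties can be learned from fewer samples than identities.

Standard generalization bounds do not answer the question, because a small sample has no labels. If there are $B$ heavy hitters of similar frequency and $|S'|\ll\sqrt B$, then typically no item repeats, and heavy items look exactly like light ones. The sample shows how much traffic a region of the universe receives. It does not show whether that traffic comes from ten items or ten million, which is what decides whether the region can be given private counters.

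Our idea is to collect the missing information during the pass. A region with too many items reveals itself by using up counters. We therefore present every item that receives a counter to the model as a weak *negative* example, and use the sample as a source of *positive* examples. Many of these labels are wrong, but a good model disagrees with few enough of them for learning to succeed.

Below, $2^d$ is the size of the model class, and some model in the class covers a $1-\delta$ fraction of the stream with $B$ items. Our results are the following.

- We give a *self-training* algorithm that uses $O(d/\delta)$ samples and $O(B)$ words, and answers all but an $O(\delta)$ fraction of queries exactly. For example, if $d=O(\log B)$ and $\delta=1\%$, it counts items carrying 97% of the traffic exactly, in expectation, after training on $O(\log B)$ elements.

- We extend this to arbitrary learned hash functions. With polylogarithmic overhead in space, the error on *every* stream is within a constant factor of the best Count-Min sketch in a given class.

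- We prove a matching lower bound against all streaming algorithms. It determines the trade-off between samples, space and error up to logarithmic factors.

- We prove that training and then freezing can be exponentially worse. For some classes with logarithmic $d$, no linear sketch and no fixed oracle-guided algorithm beats a lookup table by more than logarithmic factors.

## 2. RELATED WORK

**Frequency estimation in data streams.** The classical algorithms are Misra–Gries (Misra & Gries, 1982), Count-Sketch (Charikar et al., 2002) and Count-Min (Cormode & Muthukrishnan, 2005). Consider Zipfian streams of length $N$ with $n$ items, and $s$ words of space. Aamand et al. (2023; 2025) improve the bounds of Hsu et al. (2019) to $O(N/(s\log^2 n))$, given a perfect oracle. Schmierer & Bercea (2026) show that a prediction-free algorithm loses only a factor $O(\log s)$, and they question whether oracles repay the cost of building them.

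Du et al. (2021) study training objectives for the oracle, and Yuan et al. (2024) train the decoder of a linear sketch without true counts. We know of no earlier bound on the number of stream elements needed to compete with a class of oracles.

**Learning-based algorithms.** Learnability results for streaming predictions, such as those of Chen et al. (2022), use independent past *instances* as training examples. Ours are single elements of one instance. Eliáš et al. (2024) build the learning of a hypothesis into online algorithms for caching and scheduling. We share their viewpoint, but our algorithm cannot remember its input and never observes a true label.

**Learning from positive examples.** Treating unlabeled data as noisy negatives is standard when that data is random (Liu et al., 2002; see Lee et al., 2025, for recent work). Goldwasser et al. (2020) and Goel et al. (2023) allow adversarial test points and bound the rejected mass of a clean distribution, using labeled examples.

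We borrow several tools:

- Weighted Majority (Littlestone & Warmuth, 1994), with an asymmetric threshold as in Helmbold et al. (2000).
- The leave-one-out argument for stable compression (Vapnik & Chervonenkis, 1974; Bousquet et al., 2020).
- Moment matching from support size estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019).
- Random sparsification in the style of Newman (1991).

## 3. PRELIMINARIES

### 3.1. ESTIMATION ERROR

The stream consists of $N$ insertions from a finite universe $U$, in arbitrary order. Item $x$ has frequency $f_x$, and $p=f/N$. For a query distribution $\mathcal D$, the error of estimates $\tilde f$ is

$$\mathrm{Err}=\mathbf E_{x\sim\mathcal D}\,|\tilde f_x-f_x|.$$

The case $\mathcal D=p$ is the weighted error of Hsu et al. (2019). Let $T_B$ be the fraction of the stream outside its $B$ most frequent items. A word has $\Theta(\log(N|U|))$ bits, and tildes in asymptotic notation hide polylogarithmic factors.

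### 3.2. SAMPLES AND ORACLES

The training sample $S'$ consists of $m$ independent draws from $\mathcal D$, without counts. Thus for $\mathcal D=p$ it lists the items at $m$ random positions of the stream. The stream does not depend on $S'$.

An *oracle* is a set $h\subseteq U$ of items predicted to be heavy. It *$(B,\delta)$-fits* if it contains at most $B$ distinct items of the stream and $\mathcal D(U\setminus h)\le\delta$. It need not classify every item correctly. The algorithm knows $B$, $\delta$ and a class $\mathcal H$ of at most $2^d$ oracles, such as all networks of a given architecture with $d$ bits of parameters. We assume that $d$ is an integer with $1\le d\le B$.

### 3.3. ALGORITHMS FOR FREQUENCY ESTIMATION

Let $\mathcal D=p$ and suppose that $h$ fits, so that $T_B\le\delta$.

**Learned Count-Min.** Given $h$, count its items exactly and hash the rest randomly into $B$ buckets. The expected error is at most $\delta^2N/B$. This is the guarantee we want to reach without knowing $h$.

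**Misra–Gries.** With $s>B$ counters, its estimates satisfy, for all $x$ (Berinde et al., 2010),

$$0\le f_x-\tilde f_x\le T_BN/(s-B).\tag{3.1}$$

**Lookup table.** Count the items of $S'$ exactly and use Misra–Gries for the rest. The unsampled items have expected mass $\sum_xp_x(1-p_x)^m\le\delta+B/m$. Hence $B/\delta$ samples suffice.

**Frozen algorithms.** An *$s$-bit rule* is an initial state together with a map $\{0,1\}^s\times U\to\{0,1\}^s$. Fix a family of at most $2^\ell$ rules. A *frozen algorithm* examines $\mathcal H$, $S'$ and its random bits, selects a rule from the family, and runs it on the stream. Its estimates are arbitrary functions of the final state and of everything it examined.

All linear sketches with $s$ bits of modular counters form one family with $\ell=O(s|U|)$. So does any fixed procedure that consults a table of at most $s$ bits per item, holding predictions and hash values. This includes the learned versions of Count-Min, Count-Sketch and Misra–Gries, with any oracle computed from $S'$.

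## 4. SELF-TRAINING FREQUENCY ESTIMATION ALGORITHMS

Algorithm 1 maintains a table of counters, a backup sketch and a deterministic learner. An arriving item is *admitted* to the table if the learner predicts that it is heavy. The learner is then told that the item was light. Next it reviews the sample and is told that entries it now predicts light are heavy. Each entry is used at most once. Thus every example given to the learner contradicts its current prediction, and a mistake bound limits both kinds of update.

**Algorithm 1** Self-Training Frequency Estimation

```
 1: procedure SELFTRAININGSKETCH(S', Learner, Backup)
 2:     sort S' in a fixed order of U; mark all entries unused
 3:     REVIEW()
 4:     for each stream element x do
 5:         feed x to Backup
 6:         if x is in the table then increment its count
 7:         else if Learner predicts that x is heavy then
 8:             Learner.NEGATIVE(x)
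 9:             add x to the table with count 1
10:             REVIEW()

11: procedure REVIEW()
12:     while some unused entry of S' is predicted light do
13:         take the first such entry X and mark it used
14:         Learner.POSITIVE(X)
```

Unless stated otherwise, the backup is Misra–Gries. The estimate of $f_x$ is the larger of the backup's estimate and the table count, which is zero for absent items. Neither exceeds $f_x$.

**The learner.** Fix $\varepsilon\in(0,1/4]$ and let $\eta=d/(2B)$. Each oracle in $\mathcal H$ is an expert with initial weight 1.

- An item is predicted heavy if the experts voting heavy hold at least an $\varepsilon$ fraction of the weight.
- NEGATIVE$(x)$ multiplies the weights of experts voting heavy on $x$ by $1-\eta$.
- POSITIVE$(x)$ multiplies those weights by 3.

An oracle that fits is penalized at most $B$ times. The step $\eta$ is chosen so that all these penalties together cost it only a factor $e^{-d}$, comparable to its initial share of the weight. This is why $B$ disappears from the sample size.

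### 4.1. ANALYSIS

Table 4.1 summarizes the main bounds. The proofs are in Sections 6 and 7.

| Algorithm | Expected error in space $s$ | Samples for error $O(\delta^2N/B)$ | Analysis |
|---|---|---|---|
| Lookup table | $O((\delta+B/m)\,\delta N/s)$ | $O(B/\delta)$ | Section 3.3 |
| Any frozen algorithm | $\tilde\Omega(\min\{1,B/m\}\,\delta N/s)$ | $\tilde\Omega(B/\delta)$ | Theorem 7.4 |
| Self-training | $O((\delta+\min\{1,d/m\})\,\delta N/s)$ | $O(d/\delta)$ | Corollary 6.4 |
| Any algorithm | $\tilde\Omega(\min\{1,d/m\}\,\delta N/s)$ | $\tilde\Omega(d/\delta)$ | Corollary 7.3 |

Table 4.1: Bounds for $\mathcal D=p$ and $s\ge2B$. The first two rows assume $m\le B/\delta$, and the last assumes $m\le d/\delta$. Lower bounds are for worst-case classes. The third column takes $s=\tilde O(B)$ and $\delta$ below an inverse polylogarithm.

Three consequences relate these bounds to the original goals of learning-based estimation.

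First, if $\mathcal H$ contains an oracle that $(B,O(T_B))$-fits, self-training matches Ideal Count-Min, whose hash functions are optimized for the input (Lemma 6.5). Hsu et al. (2019) proved such optimality for Zipfian data and a given oracle. Here the distribution is arbitrary and the oracle is learned.

Second, on Zipfian data $O(d\log n)$ samples reduce the gap to the perfect-oracle bound from $O(\log s)$ to $O(\log\log n)$, provided the class contains a suitable oracle (Theorem 6.8).

Third, training and test data may share no items, and the light traffic may change arbitrarily between them (Corollary 6.6).

Evaluating the learner takes time proportional to $2^d$ in general. For linear models on a fixed embedding, Theorem 6.9 gives a polynomial-time version.

## 5. CONCLUSION

Properties of heavy hitters can be learned from exponentially fewer samples than their identities. In the worst case, this saving is unavailable to algorithms that stop training before the pass.

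Our results are theoretical, and we report no experiments. The algorithms handle insertions only; Theorem 7.4 shows that linear sketches, the usual way to support deletions, cannot match them. That theorem uses a randomly constructed class and concerns training on sampled elements. It does not rule out good frozen oracles for particular classes, or oracles trained on exact counts.

## REFERENCES

- A. Aamand, J. Chen, H. Nguyen, S. Silwal, A. Vakilian. Improved frequency estimation algorithms with and without predictions. *NeurIPS*, 2023.
- A. Aamand, J. Chen, S. Gollapudi, S. Silwal, H. Wu. Learning-augmented frequent directions. *ICLR*, 2025.
- R. Berinde, P. Indyk, G. Cormode, M. Strauss. Space-optimal heavy hitters with strong error bounds. *ACM TODS*, 2010.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
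- J. Chen et al. Triangle and four cycle counting with predictions in graph streams. *ICLR*, 2022.
- G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- E. Du, F. Wang, M. Mitzenmacher. Putting the "learning" into learning-augmented algorithms for frequency estimation. *ICML*, 2021.
- M. Eliáš, H. Kaplan, Y. Mansour, S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.
- C. Estan, G. Varghese. New directions in traffic measurement and accounting. *ACM TOCS*, 2003.
- Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
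- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Inf. Comput.*, 2000.
- C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. *ICLR*, 2019.
- J. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428, 2025.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.
- B. Liu, W. Lee, P. Yu, X. Li. Partially supervised classification of text documents. *ICML*, 2002.
- J. Misra, D. Gries. Finding repeated elements. *Sci. Comput. Program.*, 1982.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- L. Schmierer, I.-O. Bercea. The heavy hitter oracle: enhancing frequency estimation in skewed data streams. *NeurIPS*, 2026. arXiv:2611.39793.
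- V. Vapnik, A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- X. Yuan et al. Learning-based sketches for frequency estimation in data streams without ground truth. arXiv:2412.03611, 2024.

## 6. ANALYSIS - FULL PROOFS

Call a state of Algorithm 1 *settled* if it occurs at the end of a call to REVIEW. The *closed set* $C\subseteq U$ consists of all items predicted light in at least one settled state. Arrivals meet only settled states, so **every item outside $C$ is counted exactly**.

We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$.

### 6.1. COMPETING WITH A CLASS OF ORACLES

The set $C$ is a union of many adaptively chosen regions. Nevertheless, its mass is controlled by the number of sample entries used.

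**Lemma 6.1.** *Fix a deterministic learner, a stream and a set $A\subseteq U$. Let $R_A$ be the number of used entries lying in $A$ in a run with $m+1$ samples. Then a run with $m$ samples satisfies $\mathbf E[\mathcal D(C\cap A)]\le\mathbf E[R_A]/(m+1)$.*

*Proof:* Run the algorithm on independent samples $Y_0,\dots,Y_m$, and let $C_j$ be the closed set of the run with $Y_j$ deleted.

Suppose that the full run never uses $Y_j$. Then the two runs make the same updates, by induction. Whenever the full run selects the first unused light entry, that entry is not $Y_j$, so the shorter run selects it too. When the full run finds no such entry, neither does the shorter one.

In every settled state $Y_j$ is unused and therefore predicted heavy. Hence $Y_j\notin C_j$. It follows that

$$\sum_{j=0}^m\mathbf 1[Y_j\in C_j\cap A]\le R_A.$$

Since $Y_j$ is independent of $C_j$, each term has expectation $\mathbf E[\mathcal D(C\cap A)]$. $\square$

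For later use, we allow an expert's vote to depend on the set of items currently in the table.

**Definition 6.2.** *An expert is $(B,\delta)$-good with witness $h\subseteq U$ if $\mathcal D(U\setminus h)\le\delta$ and, in every run, it always votes heavy on all of $h$ and votes heavy on the admitted item in at most $B$ admissions.*

An oracle that $(B,\delta)$-fits is good, with itself as witness.

**Theorem 6.3.** *Run Algorithm 1 with at most $2^d$ experts and $m=\lfloor d/(\varepsilon\delta)\rfloor$ samples from any distribution $\mathcal D$. If some expert is $(B,\delta)$-good with witness $h$, then*

$$\mathbf E[\mathcal D(C\cap h)]\le8\varepsilon\delta,\qquad\text{and hence}\qquad\mathbf E[\mathcal D(C)]\le(1+8\varepsilon)\delta.$$

*The number of learner updates, which bounds the table size, has expectation at most $9B/\varepsilon$. It exceeds $34B/\varepsilon$ with probability at most $2^{-6d/\varepsilon}$.*

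*Proof:* Consider a run on any sample. Suppose that it makes $a$ admissions and uses $r$ entries in $h$, and that the sample has $r'$ entries outside $h$.

The total weight starts at most $e^d$. At an admission, at least an $\varepsilon$ fraction of it is multiplied by $1-\eta$, so the total is multiplied by at most $e^{-\varepsilon\eta}$. At a positive update, less than an $\varepsilon$ fraction is tripled, so the total is multiplied by at most $e^{2\varepsilon}$.

Since $\eta\le1/2$, the good expert ends with weight at least $(1-\eta)^B3^r\ge e^{r-d}$. Therefore

$$r-d\le d-\varepsilon\eta a+2\varepsilon(r+r').$$

Using $\varepsilon\le1/4$ and $\eta=d/(2B)$, we obtain

$$r+\frac{\varepsilon d}{B}\,a\le4d+4\varepsilon r'.\tag{6.1}$$

With $m+1$ samples, (6.1) gives $\mathbf E[r]\le4d+4\varepsilon\delta(m+1)$. Lemma 6.1 then yields $\mathbf E[\mathcal D(C\cap h)]\le4d/(m+1)+4\varepsilon\delta\le8\varepsilon\delta$.

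As $d\le B$, (6.1) also gives $a+r+r'\le4B/\varepsilon+5Br'/d$. With $m$ samples, $r'$ is binomial with mean at most $d/\varepsilon$. Both bounds on the number of updates follow. $\square$

**Space analysis.** The weights need not be stored. We keep the list of updates and compute each prediction by enumerating the experts and replaying the list. Exact arithmetic needs $O(1)$ words per update, plus $O(d)$ bits. Replay also decides whether a queried item is in $C$.

If $\mathcal D=p$ and $h$ fits, the sample has at most $B+r'$ distinct values, which we store with multiplicities. The total expected space, *including training data and learned state*, is thus $O(B/\varepsilon)$ words, plus the backup and the workspace for evaluating one oracle. Stopping admissions and reviews after $34B/\varepsilon$ updates caps the table and the list. This adds at most $2^{-6d/\varepsilon}$ to the probability of an inexact answer.

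**Corollary 6.4.** *Let $\mathcal D=p$, $s\ge2B$ and $m\ge1$. If some oracle in $\mathcal H$ $(B,\delta)$-fits, then $m$ samples and $O(s)$ expected words suffice for*

$$\mathbf E[\mathrm{Err}]=O\Big(\big(\delta+\min\{1,d/m\}\big)\frac{T_BN}{s}\Big).$$

*Proof:* If $m<4d$, use (3.1) alone. Otherwise apply Theorem 6.3 with $\varepsilon=1/4$ and $\delta'=\max\{\delta,4d/m\}$, discarding surplus samples. Only queries in $C$ incur error, and (3.1) bounds that error by $2T_BN/s$. $\square$

A *layout* $g$ is a Count-Min sketch with fixed hash functions, any number of rows, and $B$ buckets in total. Let $e_g(x)$ be its error on $x$. This is the minimum, over the buckets containing $x$, of the total frequency of the other items there. Let $\mathrm{Err}(g)=\mathbf E_{x\sim\mathcal D}[e_g(x)]$.

**Lemma 6.5.** *For $\mathcal D=p$, every layout on every stream has $\mathrm{Err}(g)\ge T_B^2N/B$.*

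*Proof:* As in Hsu et al. (2019), assign each item to a bucket that supplies its estimate. Let $F_b$ be the total frequency assigned to bucket $b$, and let $F'_b$ be this total with its largest term removed. Every item assigned to $b$ has error at least $F'_b$, and $\sum_bF'_b\ge T_BN$. Hence

$$N\cdot\mathrm{Err}(g)\ge\sum_bF_bF'_b\ge\sum_b(F'_b)^2\ge(T_BN)^2/B.\qquad\square$$

So for $\delta=O(T_B)$ and $m\ge d/\delta$, Corollary 6.4 is within a constant factor of Ideal Count-Min.

Next consider training on old data. An adversary, who sees neither $S'$ nor the algorithm's state, generates the stream. At times of its choice it announces a query weight $\pi_t\ge0$, then draws a fresh item $Y_t\sim\mathcal D$ and inserts it. The weights sum to at most 1. All other arrivals are arbitrary and may depend on earlier draws.

**Corollary 6.6.** *Suppose that every resulting stream is $(B,\delta)$-fit by some oracle in $\mathcal H$. With the parameters of Theorem 6.3, the expected total weight of the items $Y_t$ not counted exactly is at most $(1+8\varepsilon)\delta$.*

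*Proof:* Let $C_t\subseteq C$ be the closed set just before $Y_t$ is drawn. If $Y_t\notin C_t$, it is counted exactly. Since $Y_t$ is independent of $(\pi_t,C_t)$, the expected weight in question is at most $\mathbf E[\sum_t\pi_t\mathcal D(C_t)]\le\mathbf E[\mathcal D(C)]$. Now condition on the stream, which is independent of $S'$, and apply Theorem 6.3. $\square$

### 6.2. COMPETING WITH A CLASS OF HASH FUNCTIONS

The next result makes no assumption about the stream.

**Theorem 6.7.** *Let $\mathcal G$ be a class of at most $2^d$ layouts, and let $4d\le m\le2^d$. There is a one-pass algorithm using $m$ samples and $O(B\log^3(N|U|m))$ further words such that, for every stream and every $\mathcal D$,*

$$\mathbf E[\mathrm{Err}]\le10\min_{g\in\mathcal G}\mathrm{Err}(g)+\frac{19d}{m}\cdot\frac{T_BN}{B}.$$

*If $\mathcal D=p$ and $m\ge d/T_B$, then $\mathbf E[\mathrm{Err}]\le29\min_{g\in\mathcal G}\mathrm{Err}(g)$.*

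*Proof:* Let $J=\lceil\log_2(|U|m)\rceil$ and $B'=(6J+1)B$. The expert for layout $g$ votes heavy on $x$ if some bucket of $x$ under $g$ contains at most $6J$ table items other than $x$. Charge each admission on which it votes heavy to such a bucket. That bucket gains an item, so it is charged at most $6J+1$ times. There are thus at most $B'$ such admissions.

Run a copy of Algorithm 1 for every $\tau\in\{0,1,2,4,\dots\}$ up to $N$ and every $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge4d/m$. The copy uses parameters $B'$ and $\varepsilon=1/4$ and the first $\lfloor4d/\delta\rfloor$ samples. It stops if it exceeds $136B'$ updates.

As in sample-and-hold (Estan & Varghese, 2003), each occurrence is *offered* to the copy independently with probability $\min\{1,J/\tau\}$, read as 1 for $\tau=0$. Only offered occurrences can cause admissions, but all occurrences increment existing counters. We report the maximum of all table counts and a Misra–Gries estimate with $2B$ counters. The space is as claimed.

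Fix $g$ and $\tau$. Put $h=\{x:e_g(x)\le\tau\}$ and $\delta_\tau=\mathcal D(U\setminus h)$. Some copy for this $\tau$ has $\delta_\tau\le\delta\le2\max\{\delta_\tau,4d/m\}$. For that copy, each of the following fails with probability at most $1/m$, by a union bound over $U$:

1. Every item with $f_x>\tau$ has an offered occurrence among its first $\tau+1$.
2. For every $x\in h$, at most $6J$ occurrences of other items in its best bucket are offered.

Condition on offers satisfying both. On the offered substream, the expert for $g$ is $(B',\delta)$-good with witness $h$. By Theorem 6.3, the copy stops with probability at most $2^{-24d}\le1/m$, and without stopping it would have $\mathbf E[\mathcal D(C\cap h)]\le2\delta$. Items outside $C$ have error at most $\tau$. So for a random query,

$$\Pr[\text{error}>\tau]\le\delta_\tau+2\delta+3/m\le5\delta_\tau+19d/m.$$

For an integer $t\ge1$ use the level $\tau\in(t/2,t]$, and for $t=0$ use $\tau=0$. This gives

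$$\Pr[\text{error}>t]\le5\Pr_{x\sim\mathcal D}[2e_g(x)>t]+19d/m.$$

By (3.1), the error is an integer at most $T_BN/B$. Summing over $0\le t<\lfloor T_BN/B\rfloor$ proves the first claim. Lemma 6.5 gives the second. $\square$

### 6.3. ZIPFIAN STREAMS

**Theorem 6.8.** *Let $\mathcal D=p$, and let the $i$th largest of $n$ frequencies be proportional to $1/i$. Suppose that some $h\in\mathcal H$ selects exactly the top $B$ items of the stream, and let $s=B\lceil\ln n\rceil$. Then $O(d\log n)$ samples and $O(s)$ expected words suffice for*

$$\mathbf E[\mathrm{Err}]=O\Big(\frac{N\log\log n}{s\log^2n}\Big).$$

*Proof:* Rescale so that $f_i=1/i$. Theorem 6.3 with $\delta=1$ and $\varepsilon=1/(4\lceil\ln n\rceil)$ gives $\mathbf E[\sum_{i\le B,\,i\in C}1/i]=O(1)$.

Outside $C$ report the table count. Inside $C$ use a thresholded Count-Sketch, following Aamand et al. (2023). It consists of two independent sketches. The *filter* has an odd number $R=\Theta(\log\log n)$ of rows, with $R\ge\max\{3,\log_2\ln n\}$, and width $w=\lceil s/R\rceil$. The second sketch has three rows of width $s$. An item *passes* if its filter estimate is at least $100/w$. We report the second estimate for passing items and zero for the others.

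A row of width $w$ errs by more than $t/w$ with probability at most $3/t$. Indeed, a collision with an item of rank at most $w/t$ has probability at most $1/t$, and the other items contribute variance at most $2t/w^2$. For the median of $R$ rows, the probability is at most $(12/t)^{R/2}$. Consequently:

- The second sketch has expected absolute error $O(1/s)$ on each item.
- An item $i\le w/200$ fails to pass with probability at most $(24i/w)^{3/2}$.
- An item $i\ge w/50$ passes with probability at most $2^{-R}\le1/\ln n$.

Items that fail to pass contribute at most $\sum_ii^{-2}\Pr[i\text{ fails}]=O(1/w)$ to $\mathbf E[\sum_if_i|\tilde f_i-f_i|]$. By independence, passing items in $C$ contribute at most

$$O(1/s)\cdot\Big(O(1)+\sum_{B<i<w/50}\frac1i+\frac1{\ln n}\sum_{i\le n}\frac1i\Big)=O\Big(\frac{\log\log n}{s}\Big).$$

Undoing the scaling and dividing by $N$ multiplies these bounds by $\Theta(N/\log^2n)$. $\square$

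### 6.4. AN EFFICIENT LEARNER

Let $\phi$ map $U$ into a Euclidean unit ball. Use a perceptron with initial vector $w=0$, which predicts heavy when $\langle w,\phi(x)\rangle>0$. A negative update subtracts $(d/B)\phi(x)$, and a positive update adds $\phi(x)$. Each arrival costs one inner product, and each update at most $m$ more.

**Theorem 6.9.** *Suppose that some $u$ with $\|u\|^2\le d$ satisfies*

$$\sum_{x:f_x>0}(1+\langle u,\phi(x)\rangle)_+\le B,\qquad\mathbf E_{x\sim\mathcal D}(1-\langle u,\phi(x)\rangle)_+\le\delta.$$

*With $m=\lfloor d/\delta\rfloor$, the expected table size is at most $5B$ and $\mathbf E[\mathcal D(C)]\le5\delta$.*

*Proof:* We use the usual perceptron potential (cf. Freund & Schapire, 1999). Suppose there are $a$ negative and $r$ positive updates. Put $Q=ad/B+r$ and $\Xi=\sum_{X\in S'}(1-\langle u,\phi(X)\rangle)_+$.

Every update has nonpositive inner product with the current $w$, so $\|w\|^2\le Q$. Also $\langle u,w\rangle\ge Q-d-\Xi$. Hence $Q-d-\Xi\le\sqrt{dQ}\le(d+Q)/2$, that is, $Q\le3d+2\Xi$.

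With $m$ samples this gives $\mathbf E[a]\le5B$. With $m+1$ samples, Lemma 6.1 gives $\mathbf E[\mathcal D(C)]\le3d/(m+1)+2\delta\le5\delta$. $\square$

## 7. OPTIMAL SAMPLE SIZE

In this section $\mathcal D=p$, and $s$ is the number of *bits* carried from one arrival to the next. Access to the sample and to random bits is free. An algorithm *achieves $\alpha$* if $\mathbf E[\mathrm{Err}]\le\alpha N$ on every stream that some oracle in $\mathcal H$ $(B,\delta)$-fits.

**Lemma 7.1.** *Let $z_1,\dots,z_n$ be independent bits with means in $[1/3,1/2]$, and let $M$ be an $s$-bit function of them. Let $\beta_i$ be the least error probability in guessing $z_i$ from $M$. Then $\sum_i\beta_i\ge n/4-2s$. Moreover, $\mathbf E[\min\{1,|y(M)-z_i|\}]\ge\beta_i$ for every real function $y$.*

*Proof:* Let $I_i=I(z_i;M)$ in nats. Independence gives $\sum_iI_i\le s$. A guess independent of $z_i$ errs with probability at least $1/3$. So Pinsker's inequality gives

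$$\beta_i\ge1/3-\sqrt{I_i/2}\ge1/4-3I_i/2.$$

For the last claim, condition on $M$ and use $\min\{1,|y|\}+\min\{1,|y-1|\}\ge1$. $\square$

### 7.1. ARBITRARY ALGORITHMS

**Theorem 7.2.** *Let $1\le v<B\le s$, $b=\lfloor(B-1)/v\rfloor$ and $K=\lceil64s/(vb)\rceil$, so that $64s/B\le K\le257s/B$. Let $U$ contain an item $x_0$ and disjoint blocks $U_{i,j}$ of $b$ other items, for $i\in[v]$ and $j\in[K]$. Suppose that for each $(j_1,\dots,j_v)$, some oracle in $\mathcal H$ contains $x_0$ and the blocks $U_{i,j_i}$ and avoids all other blocks. Then every algorithm with $1\le m\le vK/\delta$ samples has*

$$\alpha=\Omega(\min\{1,v/m\}\,\delta/s).$$

*Proof:* Put $n=vKb\in[64s,65s]$, $N=\lceil8n/\delta\rceil$, $\mu=\min\{1,v/m\}$ and $L=\lfloor\mu N/(4vb)\rfloor$. Since $\mu\ge\delta/K$, we have $L\ge2$, and so $L\ge\mu N/(8vb)$.

Choose independent uniform indices $j_i$, and an independent fair bit $z_x$ for each of the $n$ block items. The stream has three parts:

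1. One position per block item $x$, holding $x$ if $z_x=1$ and $x_0$ otherwise.
2. For each $i$, a segment with $L$ copies of each item of $U_{i,j_i}$.
3. Copies of $x_0$, up to total length $N$.

The first two parts have length at most $3N/8$. The oracle for $(j_1,\dots,j_v)$ fits, since it misses at most $n$ occurrences.

Call $i$ *exposed* if a sampled position lies in its segment. This has probability at most $mbL/N\le1/4$. Call $x\in U_{i,j}$ *hidden* if $i$ is not exposed and the position of $x$ in the first part is not sampled. As $m/N\le1/8$, at least $5n/8$ items are hidden in expectation.

Condition on the random bits, the sampled positions, the exposed indices and the bits of non-hidden items. These determine $S'$, and the remaining bits and indices stay independent and uniform. The estimates depend on the hidden bits only through the state after the first part.

A hidden item lies in a selected block with probability $1/K$, independently of the bits, and then has frequency $L+z_x$. By Lemma 7.1,

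$$N\cdot\mathbf E[\mathrm{Err}]\ge\frac LK\Big(\frac{5n}{32}-2s\Big)\ge\frac{Lvb}{8}\ge\frac{\mu N}{64}.$$

Thus $\alpha\ge\mu/(64N)=\Omega(\mu\delta/s)$. $\square$

**Corollary 7.3.** *Let $s\ge B$.*

*(a) If $\log_2(257s/B)\le d\le B$, there is a class of size at most $2^d$ such that, for all $1\le m\le d/\delta$, every algorithm has $\alpha=\Omega\big(\min\{1,d/m\}\,\delta/(s\log(2s/B))\big)$.*

*(b) Let $U=\mathcal X\times[B]$, and let $\mathcal H$ be any class whose oracles depend only on the feature in $\mathcal X$. Suppose its VC dimension $V$ satisfies $258s/B\le V\le B$. If $\delta s/B$ is below a sufficiently small constant, then achieving $O(\delta^2/B)$ requires $m=\Omega((B/s)^2V/\delta)$.*

*Proof:* For (a), take $v=\lfloor d/\log_2(257s/B)\rfloor$. Then $K^v\le2^d$ and $vK\ge d$.

For (b), take $v=\lfloor(V-1)B/(257s)\rfloor\ge1$. Then $vK+1\le V$, so $x_0$ and the blocks can be placed on distinct features of a shattered set. Either $m>vK/\delta$, or Theorem 7.2 forces $\min\{1,v/m\}=O(\delta s/B)$. Both imply the claim. $\square$

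By Sauer's lemma, the class in (b) has $\log_2|\mathcal H|\le V\log_2(|\mathcal X|+1)$. So in this range, with $\tilde O(B)$ space, the sample complexity of *every* such class is $\tilde\Theta(V/\delta)$.

### 7.2. FROZEN ALGORITHMS

**Theorem 7.4.** *Let $10^6\le B\le s$ and $|U|=\lceil320s/\delta\rceil+1$. For every family of at most $2^\ell$ $s$-bit rules, with $\ell\ge1$, there is a class $\mathcal H$ with $\log|\mathcal H|=O(\log(\ell s/\delta))$ such that every frozen algorithm over the family, using $1\le m\le B/\delta$ samples, has*

$$\alpha=\Omega\Big(\min\Big\{1,\frac Bm\Big\}\cdot\frac{\delta}{s\log^4(s/\delta)}\Big).$$

We construct streams whose samples reveal almost nothing about the oracle that fits them. We then show that a completely random oracle defeats every rule chosen from the sample. Finally, we replace the random oracle by a small class that no rule in the family can exploit.

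*Proof:* It suffices to treat one $m$, since we can take the union of the classes over all $m\le B/\delta$.

**Parameters.** Let $U$ consist of $x_0$ and $u=\lceil320s/\delta\rceil$ *ordinary* items. Choose an integer $k=\Theta(\log u)$, $k\ge2$, such that $\xi:=u\sum_{r>k}2^r/r!$ satisfies $u\xi\le10^{-3}$. Put $\kappa=10^5$ and

$$b=\frac B{10\kappa},\quad m_*=\max\{m,B\},\quad L=\Big\lceil\frac{16sB}{b\delta m_*}\Big\rceil,$$

$$\rho=\frac{16s}{bL},\quad\gamma=\frac{bL}u,\quad\theta=\frac1{Lk^2},\quad N_0=\kappa m_*Lk^2.$$

From $\delta m_*\le B\le m_*$ we get $16s\le bL\le32s/\delta$. Hence $\rho\le1$, $\gamma\le1/10$ and $\rho u\ge1$. Also $b\ge1$ and $160\kappa^2k^2s\le\delta N_0\le320\kappa^2k^2s$.

Let $c_1,\dots,c_k$ be the Lagrange coefficients for evaluating a polynomial at 1 from its values at the nodes $Li^2$, $i\in[k]$. Then

$$\sum_ic_i(Li^2)^{r-1}=1\qquad(1\le r\le k),\tag{7.1}$$

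$$|c_i|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2.$$

Write $c_i^+$ and $c_i^-$ for the positive and negative parts of $c_i$.

**The stream.** Given an oracle $h\ni x_0$, set $f_{x_0}=N_0$. Each ordinary item independently draws a fair bit $z_x$ and one of the following types. With the remaining probability it has no type and frequency zero.

| Type | Frequency | Probability if $x\in h$ | Probability if $x\notin h$ |
|---|---|---|---|
| target | $L+z_x$ | $\gamma/L$ | $\gamma/L$ |
| light | $z_x$ | $0$ | $2\gamma$ |
| filler $i\in[k]$ | $Li^2$ | $\gamma c_i^+/(Li^2)$ | $\gamma c_i^-/(Li^2)$ |

Each column of probabilities sums to at most $7\gamma<1$. Call targets and light items *active*. The stream begins with a *prefix* listing the active items with $z_x=1$, once each. All remaining occurrences follow. Both parts are sorted, and the second does not depend on the bits.

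**The sample hides $h$.** Give each item an independent count $\sigma_x\sim\mathrm{Poisson}(\theta f_x)$. If the counts total at least $m$, let $S'$ be the first $m$ elements in a random ordering of this multiset. Given the stream and the total, these are independent draws from $p$. Otherwise let $S'$ consist of copies of $x_0$.

Treat $\sigma_{x_0}$ and the randomness of the ordering as part of the algorithm's random bits, and let $\sigma$ be the vector of ordinary counts. Once the random bits are fixed, the selected rule is a function $A(\sigma)$.

By (7.1), the first $k$ moments of $\lambda=\theta f_x\in[0,1]$ are the same inside and outside $h$. Expand

$$e^{-\lambda}\frac{\lambda^j}{j!}=\sum_{i\ge0}\frac{(-1)^i\lambda^{i+j}}{i!\,j!}$$

and group terms by $r=i+j$. This shows that the two laws of $\sigma_x$ are within total variation distance $\sum_{r>k}2^r/r!$. Thus the law $P_h$ of $\sigma$ given $h$ is within $\xi$ of $P_U$, for every $h$. Since $\lambda\le1$, we also have $P_U(\max_x\sigma_x>k)\le\xi$.

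**A score for each rule.** Let $Z$ be the set of active items with $\sigma_x=0$. Let $\Gamma$ record $\sigma$, the set of active items, and their bits outside $Z$. Given $\Gamma$, $h$ and all types, the bits in $Z$ are independent with mean $e^{-\theta}/(1+e^{-\theta})\in[1/3,1/2]$.

The state of a rule $A$ after the prefix is determined by $\Gamma$ and these bits. So the least error probability $\beta_x$ for guessing $z_x$, $x\in Z$, from that state depends only on $A$ and $\Gamma$. Define

$$\Phi_A=\sum_{\text{targets }x\in Z}\beta_x,\qquad\Psi=\sum_{\text{targets }x}\min\{1,|\tilde f_x-f_x|\}.$$

For any distribution of $h$, Lemma 7.1 gives $\mathbf E[\Psi]\ge\mathbf E[\Phi_{A(\sigma)}]$.

**A completely random oracle.** Let $\nu$ be the distribution that excludes each ordinary item from $h$ independently with probability $\rho$. Under $\nu$, the ordinary items are independent and identically distributed. Given $\Gamma$, each item of $Z$ is therefore a target with the same constant probability $\omega$.

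Light items with $z_x=0$ always lie in $Z$, so $\mathbf E|Z|\ge u\rho\gamma=16s$. The expected number of targets in $Z$ is $\omega\,\mathbf E|Z|\ge b/e$. By Lemma 7.1, every choice of $A(\sigma)$ satisfies

$$\mathbf E_\nu[\Phi_{A(\sigma)}]\ge\omega\Big(\frac{\mathbf E|Z|}4-2s\Big)\ge\frac{\omega\,\mathbf E|Z|}8\ge\frac b{22}.\tag{7.2}$$

**A small class.** Let $F_{A,\sigma}(h)=\mathbf E[\Phi_A\mid h,\sigma]\in[0,u]$. There are at most $2^\ell(k+1)^u$ such functions with $A$ in the family and $\sigma\in\{0,\dots,k\}^u$. Draw $O(u^2(\ell+u\log k))$ oracles independently from $\nu$. By Hoeffding's inequality and a union bound, some outcome $\mathcal H$ has both of the following properties:

- The average of each such function over $\mathcal H$ is within $1/100$ of its mean under $\nu$.
- The average of $|U\setminus h|$ over $\mathcal H$ is at most $2\rho u$.

Fix this class, and draw $h$ uniformly from it, with multiplicity. We compare its expected score with (7.2) in three steps. Replacing $P_h$ by $P_U$ changes the score by at most $u\xi$. Now $\sigma$ is independent of $h$, so replacing $\mathcal H$ by $\nu$ changes it by at most $1/100+u\xi$. Restoring $P_h$ changes it by at most $u\xi$. Hence, for every setting of the random bits,

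$$\mathbf E[\Psi]\ge b/22-1/100-3u\xi\ge b/40.\tag{7.3}$$

**Restricting to streams that $h$ fits.** Now average over the random bits too. Every ordinary item has expected frequency at most $4k\gamma$, whether or not it is in $h$. Consider four bad events.

1. The oracle contains at least $B$ ordinary items of the stream. The expected number is at most $b(1+\pi^2/3)\le B/\kappa$.
2. The total frequency outside $h$ exceeds $\delta N_0$. Its mean is at most $2\rho u\cdot4k\gamma=128ks\le\delta N_0/\kappa$.
3. The total ordinary frequency exceeds $N_0$. Its mean is at most $4kbL\le N_0/\kappa$.
4. The count $\sigma_{x_0}$, which is Poisson with mean $\kappa m_*$, is less than $m$.

By Markov's inequality for the first three and Chebyshev's for the last, their union has probability at most $5/\kappa$. The number of targets bounds $\Psi$ and has second moment at most $2b^2$. By Cauchy–Schwarz, the bad events contribute at most $\sqrt{10b^2/\kappa}=b/100$ to (7.3).

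Outside the bad events, $h$ fits, $N\le2N_0$, and the counts total at least $m$. Given the stream and the absence of event 4, the sample has the correct distribution. Since $L\Psi\le N\cdot\mathrm{Err}$, an algorithm achieving $\alpha$ must satisfy

$$L\Big(\frac b{40}-\frac b{100}\Big)\le\alpha(2N_0)^2.$$

Therefore

$$\alpha=\Omega\Big(\frac{b}{m_*k^2N_0}\Big)=\Omega\Big(\frac B{m_*}\cdot\frac{\delta}{k^4s}\Big).\qquad\square$$

For the families in Section 3.3, this class has $d=O(\log(s/\delta))$, so Corollary 6.4 handles it with $O(\delta^{-1}\log(s/\delta))$ samples whenever $d\le B$. Self-training escapes the lower bound because it consults the whole class during the pass. The light items in the prefix tell it which oracle fits, although the sample cannot.
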